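# The Best Bit-Metric Demodulator at High SNR: Exact Worst-Case Losses for 8PSK and PAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A bit-metric receiver converts each received symbol into one real number per bit, and its decoder adds these numbers. We determine how much SNR the best such receiver loses against maximum likelihood decoding on a Gaussian channel. The demodulator is memoryless and is the same at every position. The loss is measured at high SNR with the code fixed, in the worst case over codes. Three topics are treated.

First, we give an exact formula for the smallest loss, for any constellation and labeling.

Second, we solve the case of 8PSK. Every labeling and demodulator loses at least $10\log_{10}\frac{7}{13-5\sqrt2}\approx0.72$ dB, and an explicit piecewise linear demodulator attains this value with Gray labeling. Log-likelihood ratios lose more than 1.47 dB, and the cut-off rate metrics of Yu's thesis lose more than 1.16 dB. For randomly scrambled linear codes with Gray labeling, the optimum is about 0.69 dB.

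Third, we treat PAM and square QAM with the binary reflected Gray labeling. The optimum over all codes is about 1.18 dB for 4-PAM. Over scrambled linear codes it is $20\log_{10}\frac{2M}{M+4}$ dB for $M$-PAM, for every $M=2^m\ge4$.

# Chapter 1. Introduction

The error probability of a coded system depends on the demodulator in a complicated way, so demodulators are usually designed for a simpler objective. Yu [8, Chapter 4] does this for 8PSK bit-interleaved coded modulation (BICM). He derives one set of bit metrics from the generalized mutual information (GMI) and another from the generalized cut-off rate (GCR), and compares their error rates by simulation.

This leaves open how much a third set of metrics could gain. We answer the question for the worst-case error probability at high SNR. We prove a lower bound on the loss of every demodulator, and we construct a demodulator that meets it.

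## 1.1 Background

BICM was introduced by Zehavi [9] and developed in [1]. Martinez et al. [4] treated its receiver as a mismatched decoder and derived its GMI and random coding exponents. The GMI is maximized by the marginal log-likelihood ratios (LLRs) [3, 4, 8]. Rescaling imperfect metrics has been used to improve the GMI [5] and the pairwise error probability [7]. The GCR was used for metric design in [6].

The closest work is that of Ivanov, Alvarado, Brännström and Agrell [2], from which we take the asymptotic loss as a criterion. They study one demodulator, the max-log LLR, on Gray 4-PAM and 16-QAM. Under a "zero-crossing" approximation of the metric distributions, they obtain a worst-case loss of 1.25 dB, and no loss for a wide range of linear codes.

We optimize over all demodulators, allow any constellation, and use no approximation. We know of no earlier bound on this loss that holds for every demodulator. Our tools are standard: a Neyman–Pearson change of measure and Farkas' lemma.

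## 1.2 Layout

Chapter 2 derives the general formula. Chapter 3 applies it to 8PSK, and Chapter 4 to PAM and QAM. Chapter 5 lists open problems. The appendices verify the explicit demodulators.

## 1.3 Preliminaries

A constellation $\mathcal X\subset\mathbb R^d$ has $2^m$ points and a bijective labeling $b:\mathcal X\to\{0,1\}^m$. The channel is $Y_t=x_t+\sigma Z_t$, where the $Z_t$ are independent standard Gaussian vectors. Messages are equally likely, and $P_e$ is the message error probability.

A *demodulator* is a Borel map $q:\mathbb R^d\to\mathbb R^m$, which may depend on $\sigma$. The decoder selects the codeword that minimizes
$$\sum_t q(y_t)\cdot b(x_t),$$
and breaks ties uniformly at random. Thus a positive metric favors the bit 0. An interleaver is regarded as part of the code.

The *max-log metrics* are
$$L_i(y)=\min_{b_i(x)=1}\|y-x\|^2-\min_{b_i(x)=0}\|y-x\|^2 .$$
The exact LLR, multiplied by $2\sigma^2$, differs from $L_i$ by $O(\sigma^2)$, uniformly in $y$.

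# Chapter 2. Optimal Demodulator for an Arbitrary Constellation

This chapter reduces the search over all demodulators and all codes to a finite-dimensional minimization.

## 2.1 Problem Definition

We consider two classes of codes, each with a symbol distance $\delta$.

1. **All codes.** A code is any subset of $\mathcal X^n$ with at least two words. Here $\delta(x,x')=\|x-x'\|$.
2. **Scrambled linear codes.** A word of a nonzero binary linear code of length $mn$ is added to a uniform random offset known to the decoder, and is then modulated. We average $P_e$ over the offset. Here $\delta(x,x')=\Delta(b(x)\oplus b(x'))$, where
$$\Delta(w)=\min\{\|z-z'\|:\ b(z)\oplus b(z')=w\}.$$

Let $D^2$ be the minimum of $\sum_t\delta(x_t,x'_t)^2$ over distinct codewords. In the second class, $D$ is the smallest Euclidean minimum distance of a coset. In both classes, maximum likelihood (ML) decoding satisfies $-8\sigma^2\ln P_e\to D^2$ as $\sigma\to0$.

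The *efficiency* of a demodulator on a class is
$$\rho(q)=\inf_{\text{codes}}\ \liminf_{\sigma\to0}\ \frac{-8\sigma^2\ln P_e}{D^2},$$
and its *loss* is $-10\log_{10}\rho(q)$ dB. We want the largest efficiency.

## 2.2 A Formula for the Optimal Efficiency

**Definition.** A pair $(X,X')$ of random constellation points is *balanced* if $X\ne X'$ almost surely and $\mathrm E\,b(X)=\mathrm E\,b(X')$.

Write $\operatorname{Var}X=\mathrm E\|X-\mathrm EX\|^2$, and set
$$\rho^*=\min_{(X,X')\text{ balanced}}\ \frac{4\operatorname{Var}X}{\mathrm E\,\delta(X,X')^2}.\tag{1}$$
The balanced laws form a nonempty rational polytope, so the minimum exists. We write $\rho_{\rm all}$ and $\rho_{\rm lin}$ for its values in the two classes.

**Theorem 1.** *For every labeled constellation and either class, the largest efficiency is $\rho^*$. More precisely:*

*(a) The class contains a code with two messages on which every demodulator, even one designed for that code, has*
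$$\limsup_{\sigma\to0}\,(-8\sigma^2\ln P_e)\le\rho^*D^2 .$$

*(b) There is a demodulator, independent of $\sigma$ and of the code, with which every code in the class is decoded correctly whenever the noise vector has norm less than $\sqrt{\rho^*}\,D/2$.*

The next two sections give the proof. When $\mathbf x$ is sent and $\mathbf x'$ is a competitor, put
$$T(\mathbf y)=\sum_t q(y_t)\cdot\big(b(x'_t)-b(x_t)\big).$$
If $T\le0$, the decoder errs with probability at least $1/2$. If $T>0$ for every competitor, it is correct.

## 2.3 A Code That Limits Every Demodulator

We first show that (1) has a rational minimizer. Let $y_0=\mathrm EX$ at some minimizer. The quantity $4\mathrm E\|X-y_0\|^2/\mathrm E\delta^2$ is a ratio of linear functions on the polytope. It is never below the ratio in (1), and its minimum is $\rho^*$. It attains this minimum at a vertex, and that vertex also minimizes (1).

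Choose words $\mathbf x,\mathbf x'$ of length $n$ whose joint empirical distribution is this vertex. In the first class, use the code $\{\mathbf x,\mathbf x'\}$. In the second, use the linear code generated by $b(\mathbf x)\oplus b(\mathbf x')$. In both cases $D^2=n\,\mathrm E\delta^2$, and with probability at least $2^{-mn}$ the word $\mathbf x$ is sent with competitor $\mathbf x'$.

Balance means that $\sum_t(b(x'_t)-b(x_t))=0$. Hence, for every $q$ and $\mathbf y$, the values of $T$ at the $n$ cyclic shifts of $\mathbf y$ add up to zero. At least one of them is nonpositive.

Suppose that the outputs were instead independent with common law $\mathcal N(\mathrm EX,\sigma^2I)$. This law is invariant under cyclic shifts, so it gives the event $\{T\le0\}$ probability at least $1/n$. Its mean lies at distance $\sqrt{n\operatorname{Var}X}$ from $\mathbf x$. The Neyman–Pearson lemma now gives, at every SNR,
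$$P_e\ \ge\ 2^{-mn-1}\,Q\!\left(\frac{\sqrt{n\operatorname{Var}X}}{\sigma}+Q^{-1}\!\Big(\frac1n\Big)\right),\tag{2}$$
where $Q$ is the Gaussian tail function. Since $4n\operatorname{Var}X=\rho^*D^2$, this proves (a).

The bound is not an effect of low rate. Take the direct product of this code with any code of the same class and larger distance. Both $D$ and (2) are unchanged, and the rate can be arbitrarily close to $m$ bits per symbol.

## 2.4 A Demodulator That Meets the Bound

**Lemma 2.** *Suppose that, for all $y$ and all $x\ne x'$,*
$$\|y-x\|^2+q(y)\cdot\big(b(x')-b(x)\big)\ \ge\ \frac\rho4\,\delta(x,x')^2.\tag{3}$$
*Then every code in the class is decoded correctly when $\|\mathbf y-\mathbf x\|<\sqrt\rho\,D/2$. In particular, $\rho(q)\ge\rho$.*

*Proof.* Sum (3) over the positions where $\mathbf x$ and a competitor differ. This gives $T\ge\rho D^2/4-\|\mathbf y-\mathbf x\|^2>0$. For a fixed block length, the noise has norm at least $r$ with probability $\exp(-(r^2+o(1))/2\sigma^2)$. ∎

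For fixed $y$, (3) is a finite system of linear inequalities in $q(y)$. By Farkas' lemma, it is infeasible only if some probability distribution on the pairs $x\neq x'$ cancels the terms in $q$ and violates the averaged inequality. Such a distribution is a balanced pair with
$$\frac\rho4\,\mathrm E\delta^2>\mathrm E\|y-X\|^2\ge\operatorname{Var}X .$$
For $\rho=\rho^*$ there is none, so the system is feasible for every $y$. Its solution of least norm is a semialgebraic, hence Borel, function of $y$. This proves (b) and completes the proof of Theorem 1.

## 2.5 Summary

A balanced pair bounds $\rho^*$ from above, and a solution of (3) bounds it from below. Each of the following results is proved by exhibiting one of each with the same value.

# Chapter 3. Optimal Demodulator for 8PSK Modulation

We now evaluate (1) for the system of [8] and compare the optimum with the two demodulators derived there.

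## 3.1 Problem Definition

Let $p=1+\sqrt2$. After a rotation and a scaling, the constellation is
$$x_0=(p,-1),\quad x_1=(p,1),\quad x_2=(1,p),\quad x_3=(-1,p),\quad x_{k+4}=-x_k .$$
The Gray labels $b_1b_2b_3$ of $x_0,\dots,x_7$ are
$$000,\ 001,\ 011,\ 010,\ 110,\ 111,\ 101,\ 100 .$$
Points that are 1, 2, 3 and 4 steps apart have squared distances $4$, $8+4\sqrt2$, $12+8\sqrt2$ and $16+8\sqrt2$.

Write $y=(u,v)$. Reflection in the line $v=-u$ flips only $b_1$, and reflection in $v=u$ flips only $b_2$. We therefore specify a demodulator on the wedge $|v|\le u$. Any other output is first reflected into the wedge, and the metric of each flipped bit is negated.

## 3.2 Decoding Metrics for All Codes

On the wedge, define
$$q^*(y)=(\alpha u+\beta v+\kappa,\ \ \alpha u-\beta v+\kappa,\ \ -\gamma v),$$
with the following coefficients.

| Region | $\alpha$ | $\beta$ | $\kappa$ | $\gamma$ |
|---|---|---|---|---|
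| $R_1$: $u\le1.4$ | 2.1 | 2.3 | 0 | 2 |
| $R_2$: $1.4<u\le2.2$ and $-1\le v\le1$ | $\sqrt2$ | 2 | $(3+8\sqrt2)/14$ | $2\sqrt2$ |
| $R_3$: the rest of the wedge | $\sqrt2$ | 2 | $(3+8\sqrt2)/14$ | 2 |

**Theorem 3.** *For Gray 8PSK,*
$$\rho_{\rm all}=\frac{13-5\sqrt2}{7}\approx0.847,$$
*and $q^*$ attains this efficiency. Every labeling of 8PSK that is not Gray has $\rho_{\rm all}<0.46$.*

*Proof.* Consider the words $(x_0,x_1,x_2,x_7)$ and $(x_3,x_6,x_0,x_1)$. The labels of each word add up to $(1,1,2)$, so their joint empirical distribution is balanced. It has
$$\operatorname{Var}X=\tfrac52+\sqrt2,\qquad \mathrm E\delta^2=10+6\sqrt2 .$$
Hence $\rho_{\rm all}\le(5+2\sqrt2)/(5+3\sqrt2)=(13-5\sqrt2)/7$. Appendix A shows that $q^*$ satisfies (3) with this value.

The 3-cube has one Hamiltonian cycle up to symmetry. Thus all Gray labelings of 8PSK agree up to rotation, reflection, and permuting or complementing bits. None of these operations changes (1).

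In any other labeling, two adjacent points differ in at least two bits. Let $X$ be uniform on these two points, so that $\operatorname{Var}X=1$. Exchanging one of the differing bits between their labels gives two further points. Let $X'$ be uniform on those and independent of $X$. The pair is balanced, and $\mathrm E\delta^2\ge\frac12(4+8+4\sqrt2)$. Hence $\rho_{\rm all}\le4/(6+2\sqrt2)<0.46$. ∎

## 3.3 Decoding Metrics for Linear Codes

For linear codes, one constant factor turns the max-log metrics into an optimal demodulator.

**Theorem 4.** *For Gray 8PSK, $\rho_{\rm lin}=\cos^2(\pi/8)\approx0.854$. The metrics $(L_1,L_2,\frac34L_3)$ attain this efficiency on scrambled linear codes.*

*Proof.* The words $(x_0,x_5)$ and $(x_4,x_1)$ form a balanced pair with $\operatorname{Var}X=3+2\sqrt2$. In both positions the labels differ by 110, and this difference always joins antipodal points. So $\mathrm E\delta^2=16+8\sqrt2$, and the ratio in (1) is $(2+\sqrt2)/4=\cos^2(\pi/8)$. Appendix B verifies (3) for half of the stated metrics, which give the same decisions. ∎

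## 3.4 Comparison with the GMI and GCR Metrics

On the sector $-u\le v\le0$, where $x_0$ is the nearest point, the max-log metrics are
$$L=\big(2\sqrt2\,(u+v),\ \ 2\sqrt2\,u-(4+2\sqrt2)v,\ \ -4v\big).\tag{4}$$
Yu's GMI demodulator uses $L$. His GCR demodulator [8, Appendix E] uses $(L_1,L_2-\frac12L_3,L_3)$ on this sector and is extended by symmetry.

**Theorem 5.** *On Gray 8PSK, over all codes, the max-log and exact LLRs have efficiency less than $0.7123$. The GCR demodulator of [8] has efficiency less than $0.7649$.*

*Proof.* Use the code consisting of $\mathbf x=(x_0,x_0,x_0,x_5)$ and $\mathbf x'=(x_3,x_3,x_3,x_0)$. It has $D^2=48+32\sqrt2$. Let $y_1=y_2=y_3=(a,0)$ and $y_4=(c,-c)$. Then
$$\|\mathbf y-\mathbf x\|^2=3(p-a)^2+3+(p+c)^2+(c-1)^2 .$$

For max-log metrics, $T=6\sqrt2\,a-(8+4\sqrt2)c$. At $(a,c)=(1.7,\,1.06)$ we have $T<0$ and $\|\mathbf y-\mathbf x\|^2<16.605$.

For the GCR metrics, $T=6\sqrt2\,a-(6+4\sqrt2)c$. At $(a,c)=(1.52,\,1.11)$ we have $T<0$ and $\|\mathbf y-\mathbf x\|^2<17.832$.

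The metrics are linear on the sector. So in each case $T$ is negative and bounded away from zero on open balls arbitrarily close to $\mathbf y$. In the first case, the same holds for exact LLRs when $\sigma$ is small. Integrating the Gaussian density over these balls bounds the efficiency by $4\|\mathbf y-\mathbf x\|^2/D^2$, which gives the stated values. ∎

## 3.5 Summary

The worst-case losses over all codes are as follows.

| 8PSK receiver | Loss |
|---|---|
| Gray labeling, exact or max-log LLRs | more than 1.47 dB |
| Gray labeling, GCR metrics of [8] | more than 1.16 dB |
| Gray labeling, $q^*$ (optimal) | 0.721 dB |
| Non-Gray labeling, any demodulator | more than 3.3 dB |

Thus $q^*$ removes more than half of the LLR loss in dB, and no change of metrics or labeling can remove more.

# Chapter 4. Optimal Demodulator for PAM and Square QAM

This chapter applies Theorem 1 to the modulation studied in [2], and then to larger constellations.

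## 4.1 Problem Definition

We consider equally spaced $M$-PAM with the binary reflected Gray labeling, where $M=2^m\ge4$. Square QAM is the product of two copies, and it has the same $\rho^*$. Indeed, a balanced pair for PAM gives one for QAM by fixing the second coordinate. Conversely, (3) can be added over the two coordinates.

## 4.2 All Codes on 4-PAM

**Theorem 6.** *For Gray 4-PAM and 16-QAM, $\rho_{\rm all}=16/21$, a loss of about $1.18$ dB.*

The proof is in Appendix C. The optimal demodulator given there loses less than the 1.25 dB that [2] obtains for max-log metrics under its approximation.

## 4.3 Linear Codes on $M$-PAM

**Theorem 7.** *For reflected Gray $M$-PAM and $M^2$-QAM, with $M=2^m\ge4$,*
$$\rho_{\rm lin}=\left(\frac{M+4}{2M}\right)^2 .$$
*The max-log metrics attain this efficiency on scrambled linear codes.*

The proof is in Appendix D.

## 4.4 Summary

For scrambled linear codes on 16-QAM there is no loss, in agreement with the examples of [2]. This does not extend to larger constellations. The smallest worst-case loss is 2.50 dB for 64-QAM and 4.08 dB for 256-QAM, and it tends to 6.02 dB as $M$ grows.

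# Chapter 5. Conclusion and Future Work

Formula (1) gives the best asymptotic coding gain that memoryless, time-invariant bit metrics can guarantee. For 8PSK it shows that both demodulators of [8] can be improved under this criterion, and it gives the exact limit of the improvement.

Our criterion is a worst case at high SNR. It does not rank demodulators for a particular code at moderate SNR, such as the code simulated in [8]. The following problems remain open.

1. Evaluate $\rho_{\rm all}$ in closed form for larger PSK and PAM constellations, and find their best labelings.
2. Determine how the optimum changes when the metrics must be integers from a fixed range.
3. Find a demodulator that attains $\rho_{\rm all}$ on 8PSK while keeping the GMI close to its maximum at moderate SNR.

# Appendix A. Verification of the 8PSK Demodulator for All Codes

Let $F_{kl}(y)$ be the left side of (3) for $(x,x')=(x_k,x_l)$. By construction, it is enough to consider the wedge $|v|\le u$.

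Suppose that both points have $b_1=1$, or both have $b_2=1$. Reflecting both points preserves $\delta$ and $b(x')-b(x)$, and does not increase $\|y-x\|$. Such pairs can be omitted, which leaves 34 ordered pairs.

The map $v\mapsto-v$ sends $x_k$ to $x_{1-k}$ (indices modulo 8), and sends the label $(b_1,b_2,b_3)$ to $(b_2,b_1,1-b_3)$. It also sends $q^*=(q_1,q_2,q_3)$ to $(q_2,q_1,-q_3)$. This leaves the 17 pairs in the table below.

For points $j$ steps apart, the right side of (3) is $\tau_j$, where
$$\tau_1=\tfrac{13-5\sqrt2}7<0.847,\qquad \tau_2=\tfrac{16+3\sqrt2}7<2.892,$$
$$\tau_3=\tfrac{19+11\sqrt2}7<4.937,\qquad \tau_4=2\tau_2<5.784 .$$

On each region, the metric term is an affine function $Au+Bv+C$. Hence $F_{kl}$ equals $\|y-z\|^2$ plus a constant, where $z=x_k-\frac12(A,B)$. Its minimum over a closed set is attained at the point nearest to $z$.

The table gives lower bounds, rounded down. Unmarked entries are minima over the strips $0\le u\le1.4$, $1.4\le u\le2.2$ and $u\ge1.4$ respectively, with $v$ unrestricted.

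| $k\to l$ | Metric term | Needed | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|---|
| 0→1 | $q_3$ | $\tau_1$ | 2.02 | 0.87 | 1 |
| 0→2 | $q_2+q_3$ | $\tau_2$ | 3.64 | 2.93 | 3.93 |
| 0→3 | $q_2$ | $\tau_3$ | 4.94 | $\tau_3$ | $\tau_3$ |
| 0→4 | $q_1+q_2$ | $\tau_4$ | 5.96† | 7.03 | 7.03 |
| 0→5 | $q_1+q_2+q_3$ | $\tau_3$ | 6.72 | 7.86 | 8.03 |
| 0→6 | $q_1+q_3$ | $\tau_2$ | 3.64 | 4.59 | 3.93 |
| 0→7 | $q_1$ | $\tau_1$ | 0.90‡ | 0.93 | 0.93 |
| 2→0 | $-q_2-q_3$ | $\tau_2$ | 2.97 | $\tau_2$ | 2.96§ |
| 2→1 | $-q_2$ | $\tau_1$ | 1.45 | 0.89 | 0.89 |
| 2→6 | $q_1-q_2$ | $\tau_4$ | 5.81 | 5.81 | 5.81 |
| 2→7 | $q_1-q_2-q_3$ | $\tau_3$ | 5.04 | 4.98 | 5.64 |
| 3→0 | $-q_2$ | $\tau_3$ | 5.22 | 6.58 | 6.58 |
| 3→1 | $q_3-q_2$ | $\tau_2$ | 4.15† | 3.92‡ | 3.55† |
| 3→6 | $q_1-q_2+q_3$ | $\tau_3$ | 5.58 | 8.24 | 9.58 |
| 3→7 | $q_1-q_2$ | $\tau_4$ | 6.81 | 11.41 | 11.41 |
| 4→0 | $-q_1-q_2$ | $\tau_4$ | 5.82 | 8.54 | 8.54 |
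| 4→1 | $q_3-q_1-q_2$ | $\tau_3$ | 5.40† | 5.71‡ | 5.54 |

† Minimum over the half-plane $v\le u$, or over $v\ge-u$ in row 0→4.

‡ Minimum over the strip, with the added constraint $|v|\le1.4$ in $R_1$ and $|v|\le1$ in $R_2$.

§ The unconstrained minimum exceeds 2.720 and occurs at $(1+1/\sqrt2,\ \sqrt2-1)$. Every point of $R_3$ has $u>2.2$ or $|v|>1$, which adds more than 0.242.

The three equalities follow from $\tau_3=\frac52+\sqrt2+\kappa$ and $\tau_2=\frac52+\sqrt2-\kappa$, with $\kappa=(3+8\sqrt2)/14$. Every entry meets its requirement, so (3) holds. ∎

# Appendix B. Verification of the 8PSK Demodulator for Linear Codes

Let $q=\frac12(L_1,L_2,\frac34L_3)$. By symmetry, it is enough to consider the sector $-u\le v\le0$ and the 34 pairs of Appendix A. By (4),
$$q=\big(\sqrt2(u+v),\ \ \sqrt2u-(2+\sqrt2)v,\ \ -\tfrac32v\big).$$

The metric term is now linear, say $Au+Bv$. The minimum of $F_{kl}$ on the sector is therefore $4+2\sqrt2-\|\Pi z\|^2$, where $z=x_k-\frac12(A,B)$ and $\Pi$ is projection onto the sector. Explicitly, $\|\Pi z\|^2$ equals:

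- $\|z\|^2$ if $z$ is in the sector;
- $\max(z_1,0)^2$ if $z_2>0$;
- $\frac12\max(z_1-z_2,0)^2$ otherwise.

The table lists each pair $kl$ with its minimum, rounded down.

| Label difference | Needed | Minima |
|---|---|---|
| 100, 010, 001 | 0.854 | 01: 0.93; 07, 10, 70: 1; 03, 12, 16, 21: 3.91; 61: 5.82; 30: 6.82 |
| 011, 101 | 2.915 | 06, 71: 2.99; 17: 3.70; 02, 13, 20: 3.91; 60: 4.48; 31: 6.82 |
| 111 | 4.975 | 27: 5.26; 50: 5.29; 05, 14, 72: 5.82; 36, 41, 63: 6.82 |
| 110 | $3+2\sqrt2$ | 04, 15, 26, 73: exactly $3+2\sqrt2$; 51: 6.32; 37, 40, 62: 6.82 |

The second column is $\frac14\cos^2(\pi/8)\Delta^2$, rounded up in the first three rows. Thus (3) holds. ∎

# Appendix C. Proof of Theorem 6

Use the points $\pm1,\pm3$, with $b_1=1$ on the negative points and $b_2=1$ on the outer points. The words $(3,-1,3)$ and $(-3,3,1)$ form a balanced pair with $\operatorname{Var}X=32/9$ and $\mathrm E\delta^2=56/3$. Hence $\rho_{\rm all}\le16/21$.

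For the other direction, define for $y\ge0$
$$q_1(y)=\begin{cases}2.95\,y,&y\le1.05,\\[2pt] \frac83y+\frac{40}{63},&y>1.05,\end{cases}\qquad q_2(y)=\tfrac{344}{63}-\tfrac83y .$$
Extend $q_1$ as an odd function and $q_2$ as an even function.

It is enough to check (3) for $y\ge0$. Pairs of two negative points can be omitted, as in Appendix A. On each piece, the left side of (3) is a quadratic in $y$ with the following lower bound.

| $x\to x'$ | Metric term | Needed | $y\le1.05$ | $y>1.05$ |
|---|---|---|---|---|
| $1\to-1$ | $q_1$ | 16/21 | 1 | 3.43 |
| $-1\to1$ | $-q_1$ | 16/21 | 0.774 | 0.767 |
| $3\to-3$ | $q_1$ | 48/7 | 6.9 | 48/7 |
| $-3\to3$ | $-q_1$ | 48/7 | 9 | 12.96 |
| $1\to3$ | $q_2$ | 16/21 | 1.01 | 1.01 |
| $3\to1$ | $-q_2$ | 16/21 | 16/21 | 16/21 |
| $1\to-3$ | $q_1+q_2$ | 64/21 | 5.72 | 6.09 |
| $-3\to1$ | $-q_1-q_2$ | 64/21 | 3.53 | 10.30 |
| $3\to-1$ | $q_1-q_2$ | 64/21 | 3.50 | 4.57 |
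| $-1\to3$ | $q_2-q_1$ | 64/21 | 3.76 | 64/21 |

Thus (3) holds with $\rho=16/21$. ∎

# Appendix D. Proof of Theorem 7

Place the points at $\frac12,\frac32,\dots,M-\frac12$, and number the bits $0,\dots,m-1$. Bit $k$ changes exactly at the odd multiples of $2^k$, which we call *$k$-boundaries*. Flipping bit $k$ reflects a point in the middle of the dyadic interval of length $2^{k+1}$ that contains it. Put $H=M/4$.

**Upper bound on the efficiency.** Flipping the two highest bits moves every point by exactly $2H$. The two transitions
$$2H-\tfrac12\to4H-\tfrac12,\qquad 3H+\tfrac12\to H+\tfrac12$$
flip these bits in opposite directions. With equal probabilities they form a balanced pair, with $\operatorname{Var}X=(H+1)^2/4$ and $\delta=2H$. Hence $\rho_{\rm lin}\le(H+1)^2/(4H^2)$, which is the claimed value.

**Setup for the lower bound.** We verify (3) for $q=L/2$. Let $x^*$ be a point nearest to $y$, at distance $r$. Let $r_k$ be the distance from $y$ to the nearest point that differs from $x^*$ in bit $k$. Put $\Lambda_k=|L_k|=r_k^2-r^2$.

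Let $w$ be the set of bits in which $x$ and $x'$ differ. Let $S\subseteq w$ consist of those in which $x$ differs from $x^*$. We must show that
$$\Phi:=(y-x)^2+\frac12\sum_{k\in w\setminus S}\Lambda_k-\frac12\sum_{k\in S}\Lambda_k\ \ge\ \theta\,\Delta(w)^2,\qquad\theta=\frac{(H+1)^2}{16H^2}.$$

If $y=\frac12-e$ with $e\ge0$, then $\Lambda_k=4^k+2^{k+1}e$. Also $x-\frac12\ge2^k$ for each $k\in S$, so $\sum_{k\in S}2^k\le2(x-\frac12)$. It follows that $\Phi$ is nondecreasing in $e$. By symmetry, we may assume $\frac12\le y\le M-\frac12$, so that $r\le\frac12$.

Let $e_k$ be the distance from $y$ to the nearest $k$-boundary. Then $r_k=e_k+\frac12$. The point $y$ is at distance $\frac12-r$ from the nearest integer, so $e_k\le2^k-\frac12+r$. Therefore
$$\Lambda_k\le4^k+2^k.\tag{5}$$
We also have $r_k\ge1-r$ for all $k$, and $|y-x|\ge r_k$ for $k\in S$.

If $w=\{k\}$, then $\Phi\ge\frac12(r_k^2+r^2)\ge\frac14\ge\theta$ and $\Delta(w)=1$, as required.

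**The two highest bits.** Otherwise, let $j>i$ be the two highest bits of $w$. Put $h=2^i\le H$ and $\varepsilon=|e_i-h/2|\le h/2$. Let $\Phi_0$ be $\Phi$ with the terms of all lower bits removed. We claim that
$$\Phi_0\ge\frac{(h+1)^2}4+\varepsilon^2.\tag{6}$$

If at most one of $i,j$ is in $S$, then $\Phi_0\ge\frac12(r_i^2+r_j^2)$. Every $j$-boundary is a multiple of $2h$, so $e_j\ge h-e_i$. Substituting gives (6).

If both are in $S$, an $i$-boundary and a $j$-boundary lie between $y$ and $x$, at least $h$ apart. Let $f$ be the bit of the boundary nearer to $y$, and $g$ the other bit. Then $|y-x|\ge r_g$ and $|y-x|\ge r_f+h$. Thus
$$\Phi_0\ \ge\ \tfrac12\big((r_f+h)^2-r_f^2\big)+r^2\ \ge\ \tfrac{h^2}2+h(1-r)+r^2\ \ge\ \tfrac{(h+1)^2}4+\tfrac{h^2}4 .$$
This again gives (6).

**The remaining bits.** Start just left of a $j$-boundary $B$. Flip bit $j$, and then flip the bits of $w$ below $i$ in increasing order. This reaches a point $B+\frac12+n$. Here $n=0$ if $w=\{i,j\}$. Otherwise $\lambda\le n<2\lambda$, where $\lambda=2^\ell$ and $\ell$ is the third highest bit of $w$. Flipping bit $i$ now gives a point at distance $2h-n$ from the start. So $\Delta(w)\le2h-n$.

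Since $h\le H$, we have $\theta\le(h+1)^2/(16h^2)$. If $w=\{i,j\}$, then (6) finishes the proof. Otherwise
$$\theta\Delta(w)^2\le\frac{(h+1)^2}4-s,\qquad s=\frac{(h+1)^2\lambda(4h-\lambda)}{16h^2}.$$
It remains to show that $\frac12\sum_{k\le\ell}\Lambda_k\le s+\varepsilon^2$. By (5), this half-sum is at most
$$G(\lambda)=\frac{2\lambda^2+3\lambda-2}{3}.$$

If $\lambda\le h/4$, then
$$s\ \ge\ \tfrac{15}{64}\lambda(h+2)\ \ge\ \tfrac{15}{16}\lambda^2+\tfrac{15}{32}\lambda\ >\ G(\lambda).$$
The last step holds because the difference $\frac{13}{48}\lambda^2-\frac{17}{32}\lambda+\frac23$ has negative discriminant.

If $\lambda=h/2$, then $e_\ell=\varepsilon$, so $\frac12\Lambda_\ell\le\frac12(\varepsilon+\frac12)^2\le\varepsilon^2+\frac14$. The bits below $\ell$ contribute at most $G(h/4)$. This includes $h=2$, since $G(\frac12)=0$. Finally,
$$\tfrac14+G(h/4)=\tfrac{h^2}{24}+\tfrac h4-\tfrac5{12}\ <\ \tfrac7{64}(h+1)^2=s .$$
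Thus (3) holds in every case. ∎
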